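\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[total={6.45in,8.75in}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{\Large\textbf{A Short Proof of Efficiency Enhancement for Offline Advantage Learning in Infinite Horizons}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study statistically efficient advantage learning (SEAL), an offline reinforcement learning method due to Shi, Luo, Le, Zhu and Song. It converts an estimator of the optimal Q-function into pseudo outcomes and regresses these on the state with a deep neural network. Their main theorem asserts that the resulting contrast estimator has a polynomially faster rate than the initial Q-estimator. We give a short proof for the same estimator, with fully trained networks and minibatches of any size, valid when either the number or the length of the trajectories diverges. The least squares criterion is written as a sum over pairs of transitions, and a greedy colouring splits the pairs into a few nearly independent samples. One symmetrization then controls all the randomness. No peeling, chaining, or Bernstein- or Talagrand-type inequality is needed.
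\end{abstract}

\section{Introduction}
In offline reinforcement learning (RL), a policy must be learned from trajectories that have already been collected. The optimal policy depends on the optimal Q-function only through its contrasts between actions, and these may be smoother than the Q-function itself. \citet{shi2024} proposed SEAL to exploit this. Their main result, the efficiency enhancement theorem (their Theorem 2), states that SEAL estimates the contrast at a faster rate than that of the Q-estimator it starts from. Their regret bound is a consequence.

SEAL belongs to a line of work on regression with debiased outcomes \citep[see e.g.,][]{kennedy2023,foster2023}. In RL, \citet{cao2024} study stagewise orthogonal estimation of differences of Q-functions. \citet{javurek2025} bound the effect of nuisance errors on the population minimizer of a related loss for a fixed policy. These results concern other estimators, and we know of no proof of the efficiency enhancement theorem besides the original one.

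The difficulty is dependence. The transitions form a time series, and each pseudo outcome also involves a random minibatch of other transitions. The original proof peels the network class into shells and splits the stochastic error into four terms. It treats them with a Bernstein inequality for mixing sequences, a local maximal inequality, a Talagrand-type inequality, a martingale Bernstein inequality and Berbee's coupling. A further argument compares empirical and population norms.

Methodologically, our observation is that no such splitting is needed. The excess loss is affine in the pseudo outcome, so Jensen's inequality reduces every minibatch to a single random partner. The resulting pairs of transitions fall into about $\log^2(NT)$ nearly independent groups, where $NT$ is the sample size. We bound one supremum on each group, by a quantity that does not depend on the size of the group, and add up. Theoretically, this yields an oracle inequality for every bounded class of finite pseudo-dimension, from which the theorem follows.

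The ingredients are known. Colouring dependent summands goes back to \citet{hoeffding1963} and \citet{janson2004}. It has been applied to sampled pairs \citep{london2013,ke2026} and to mixing data \citep{ralaivola2010,abeles2024}, and \citet{clemencon2016} study risk minimization over sampled pairs. The comparison with an independent sample is that of \citet{yu1994}. Symmetrization with a negative quadratic offset is taken from \citet{liang2015}, and the network construction from \citet{yarotsky2017}. The bias calculation combines the doubly robust identity \citep{kallus2022,shi2024} with a standard margin argument \citep{audibert2007,qian2011}. What we add is the reduction that lets these elementary tools handle SEAL in one step.

Section \ref{sec:prelim} describes the model and the algorithm. Section \ref{sec:theory} states the results, and Section \ref{sec:dis} comments on them. All proofs are in Appendix \ref{sec:proof}.

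\section{Preliminaries}\label{sec:prelim}
We first fix the model. We next write SEAL in a form suited to the proof.

\subsection{Problem formulation}
Consider a Markov decision process with state space $\mathbb S=[0,1]^d$, finite action space $\mathbb A$ and discount factor $0\le\gamma<1$. Given the history up to $(S_t,A_t)$, the reward $R_t$ has mean $r(A_t,S_t)$ and the next state has density $q(\cdot\,;A_t,S_t)$. The optimal Q-function satisfies
\begin{equation}\label{eq:bellman}
Q^{\opt}(a,s)=r(a,s)+\gamma\int V^{\opt}(s')q(s';a,s)\,ds',\qquad V^{\opt}(s)=\max_aQ^{\opt}(a,s).
\end{equation}
For a fixed control action $a_0$, the target is the contrast $\tau_a^{\opt}=Q^{\opt}(a,\cdot)-Q^{\opt}(a_0,\cdot)$.

The data are $N$ independent copies of a stationary trajectory with $T$ transitions. Put $n=NT$. All limits are taken as $n\to\infty$, and $x\preceq y$ means $x\le cy$ for a nonrandom constant $c$ free of $N$ and $T$. For $j=(i,t)$, write
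\[
O_j=(S_j,A_j,R_j,S_j^+)=(S_{i,t},A_{i,t},R_{i,t},S_{i,t+1}).
\]
Let $P$ be the law of $O_j$, and let $O=(S,A,R,S^+)$ and $O'$ be independent draws from $P$. We denote the density of $(A,S)$ by $p_\infty$. As in \citet{shi2024}, the propensity score $b(a|s)=\Pr(A=a|S=s)$ is known. We write $\|\cdot\|$ for the $L_2$ norm under $p_\infty$, or under $p_\infty\otimes p_\infty$ for functions of two state-action pairs.

For a deterministic policy $\pi$, let $(\mathcal P_\pi f)(a,s)=\int f(\pi(s'),s')q(s';a,s)\,ds'$. The ratio $\omega^\pi$ of the discounted visitation density to $p_\infty$ is characterized by
\begin{equation}\label{eq:ratio}
\E\{\omega^\pi(A,S|a,s)f(A,S)\}=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}(\mathcal P_\pi^tf)(a,s)\quad\text{for all bounded }f.
\end{equation}

\subsection{The algorithm}
The trajectories are split into a fixed number $\mathbb L\ge2$ of equal folds. Let $\mathcal J_\ell$ index the $m=n/\mathbb L$ transitions in fold $\ell$. The other folds supply a Q-estimator $\widehat Q^{(\ell)}$, its greedy policy $\widehat\pi^{(\ell)}$, and an estimator $\widehat\omega^{(\ell)}$ of $\omega^{\widehat\pi^{(\ell)}}$. Define
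\begin{align*}
\delta^{(\ell)}(O)&=R+\gamma\max_{a'}\widehat Q^{(\ell)}(a',S^+)-\widehat Q^{(\ell)}(A,S),\\
Z_a^{(\ell)}(O,O')&=\widehat Q^{(\ell)}(a,S)+\frac{\mathbb I(A=a)}{b(a|S)}\delta^{(\ell)}(O)+\frac{\gamma}{1-\gamma}\widehat\omega^{(\ell)}(A',S'|a,S)\,\delta^{(\ell)}(O').
\end{align*}
For $j\in\mathcal J_\ell$, a minibatch $\mathcal M_j$ of any prescribed size from $1$ to $m-1$ is drawn uniformly from $\mathcal J_\ell\setminus\{j\}$, independently of the data and of the other minibatches. The SEAL pseudo outcomes are exactly
\begin{equation}\label{eq:pseudo}
\widetilde Q_{j,a}=\frac1{|\mathcal M_j|}\sum_{k\in\mathcal M_j}Z_a^{(\ell)}(O_j,O_k),\qquad\widetilde\tau_{j,a}=\widetilde Q_{j,a}-\widetilde Q_{j,a_0}.
\end{equation}
For $a\ne a_0$, the estimator $\widehat\tau_a$ minimizes $\sum_j\{\widetilde\tau_{j,a}-f(S_j)\}^2$ over $f$ in a class $\mathcal T_a$, where the sum runs over all folds. Since the minimum need not be attained, we allow any measurable choice whose sum of squares is within $1$ of the infimum. The output policy $\widehat\pi^\tau$ maximizes $\widehat\tau_a(s)$ over $a$, with $\widehat\tau_{a_0}=0$.

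\section{Theoretical findings}\label{sec:theory}
Theorem \ref{thm:bias} bounds the bias of the pseudo outcomes. Theorem \ref{thm:main} is the efficiency enhancement theorem, and Theorem \ref{thm:value} is its consequence for the value.

\subsection{Finite sample bias analysis}
Throughout, the rewards, $q$, $\widehat Q^{(\ell)}$ and $\widehat\omega^{(\ell)}$ are uniformly bounded. We work under the conditions of \citet{shi2024}.

\smallskip
\noindent(A1) For some $\alpha>0$, the states $s$ at which $0<V^{\opt}(s)-Q^{\opt}(a,s)\le\varepsilon$ for some $a$ form a set of Lebesgue measure $O(\varepsilon^\alpha)$ as $\varepsilon\to0$.

\smallskip
\noindent(A2) For every $a$, $Q^{\opt}(a,\cdot)$ and $\tau_a^{\opt}$ are H\"older smooth of orders $p$ and $p^*$, respectively, where $p^*>p>0$.

\smallskip
\noindent(A3) There are a constant $0<c_0\le1$ and an event $\mathcal E$ with $\Pr(\mathcal E)\to1$ on which, for all $\ell$,
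\[
\|\widehat Q^{(\ell)}-Q^{\opt}\|^2\preceq n^{-2p/(2p+d)},\qquad\|\widehat\omega^{(\ell)}-\omega^{\widehat\pi^{(\ell)}}\|^2\preceq n^{-c_0}.
\]

\noindent(A4) The $\beta$-mixing coefficients $\beta(\cdot)$ of the stationary process $\{(S_t,A_t,R_t)\}_{t\ge0}$ decay exponentially.

\smallskip
\noindent(A5) $\inf_{a,s}p_\infty(a,s)>0$.
\smallskip

Two remarks are in order. First, (A2) is printed with $p^*<p$ in the arXiv text of \citet{shi2024}. This is a misprint, since both their discussion and their conclusion require $p^*>p$. Second, boundedness of $q$ is part of the H\"older condition imposed on $q$ in their Section 3.2. It bounds the density of $S$ from above. By (A5), $b$ is then bounded away from zero, so that $Z_a^{(\ell)}$ is bounded and
\begin{equation}\label{eq:pos}
\big\|\max_a|f(a,\cdot)|\big\|\preceq\|f\|\quad\text{for every }f.
\end{equation}

Let $\mu_a^{(\ell)}(s)=\E\{Z_a^{(\ell)}(O,O')|S=s\}$, with the nuisance estimators held fixed. Put
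\[
\alpha_0=\frac{2+2\alpha}{2+\alpha}\in(1,2),\qquad\kappa=\min\Big(\frac{p}{2p+d}+\frac{c_0}2,\ \frac{\alpha_0p}{2p+d}\Big)>\frac p{2p+d}.
\]

\begin{thm}\label{thm:bias}
Under (A1)--(A5), we have $\|\mu_a^{(\ell)}-Q^{\opt}(a,\cdot)\|\preceq n^{-\kappa}$ on $\mathcal E$, for all $a$ and $\ell$.
\end{thm}

The exponent $\kappa$ is the one in the original proof. Since $O$ and $O'$ are independent, Theorem \ref{thm:bias} is a population calculation in which mixing plays no role.

\subsection{Efficiency enhancement}
Fix a constant $M\ge1+\max_a\|\tau_a^{\opt}\|_\infty$. The deep neural network (DNN) class of a ReLU architecture consists of all functions bounded by $M$ on $\mathbb S$ that it computes, with no restriction on the weights.

\begin{thm}\label{thm:main}
Suppose (A1)--(A5) hold, and let $pd/\{p^*(2p+d)\}<C<d/(2p+d)$. There are DNN classes $\mathcal T_a$ with $L_a\asymp\log n$ layers and $W_a\asymp n^C\log n$ parameters such that, for every $a\ne a_0$ and with probability tending to one,
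\[
\|\widehat\tau_a-\tau_a^{\opt}\|^2\preceq n^{-c_1}.
\]
Here $c_1$ is any constant with $c_1\le\min(2\kappa,2Cp^*/d)$ and $c_1<1-C$. In particular, it can be chosen so that
\[
2p/(2p+d)<c_1\le2p^*/(2p^*+d).
\]
\end{thm}

The range of $C$ contains the value $C=\min\{\kappa d/p^*,d/(2p^*+d)\}$ used in the original proof. The printed statement has $C>d/(2p+d)$ instead, which appears to be a second misprint. That version also follows, because adding units whose outgoing weights are held at zero increases $W_a$ without changing $\mathcal T_a$.

We turn to the value $\mathcal V(\pi)=\int V^\pi(s)\nu_0(s)\,ds$, where $V^\pi$ is the expected discounted return under $\pi$ and $\nu_0$ is a bounded initial density.

\begin{thm}\label{thm:value}
In the setting of Theorem \ref{thm:main}, $\mathcal V(\pi^{\opt})-\mathcal V(\widehat\pi^\tau)\preceq n^{-\alpha_0c_1/2}$ with probability tending to one. Moreover,
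\begin{equation}\label{eq:value}
\mathcal V(\pi^{\opt})-\E\mathcal V(\widehat\pi^\tau)\preceq n^{-\alpha_0c_1/2}+\Pr(\mathcal E^c).
\end{equation}
\end{thm}

Theorem 3 of \citet{shi2024} omits the term $\Pr(\mathcal E^c)$. It is needed when (A3) puts no rate on this probability, as the next example shows.

\begin{example}
Let $d=1$, $\mathbb A=\{0,1\}$, $a_0=0$ and $\gamma>0$, with actions chosen by a fair coin. Take $q(s';a,s)=1+a(s'-1/2)$ and $R_t=S_t-\gamma A_t/24$. Then $V^{\opt}(s)-s$ is constant and $\tau_1^{\opt}\equiv\gamma/24$. Let the nuisance estimators be exact, except that they all vanish on an independent event of probability $1/\log n$. Conditions (A1)--(A5) hold. On the exceptional event $\mu_1^{(\ell)}-\mu_0^{(\ell)}\equiv-\gamma/24$, and $\widehat\tau_1$ converges to this constant by \eqref{eq:oracle} and \eqref{eq:EG} below. The expected regret is therefore at least of order $1/\log n$.
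\end{example}

Finally, suppose $\kappa\ge p^*/(2p^*+d)$, which is the case addressed by Corollary 1 of \citet{shi2024}. With $C=d/(2p^*+d)$, Theorem \ref{thm:main} gives every exponent below $2p^*/(2p^*+d)$. At that exponent our bound has a factor $\log^6n$. The estimates displayed in the original proof likewise leave a factor $\log^4n$, although the corollary is stated without it. The following supplement, which is not needed for Theorem \ref{thm:main}, removes the logarithms for a smaller class.

\begin{prop}\label{prop:end}
Suppose (A1)--(A5) hold and $\kappa\ge p^*/(2p^*+d)$. For $C=d/(2p^*+d)$, there are classes of networks of the above size, with only the output layer trained, for which
\[
\E\{\|\widehat\tau_a-\tau_a^{\opt}\|^2\,\mathbb I(\mathcal E)\}\preceq n^{-2p^*/(2p^*+d)},
\]
and \eqref{eq:value} holds with $c_1=2p^*/(2p^*+d)$.
\end{prop}

This gives the endpoint rate in the $O_P$ sense. We do not claim it with a fixed constant and probability tending to one, as that corollary does.

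\section{Discussion}\label{sec:dis}
The proof of Theorem \ref{thm:main} contains a single stochastic quantity, the supremum $G_\ell$ in \eqref{eq:G}. Because it is built from pairs of transitions, it covers the noise of the current transition, the noise of the augmentation term and the minibatch sampling together. Its negative quadratic term replaces both the peeling and the comparison of norms. The cost is a power of $\log n$, which does not affect the theorem.

The bound on $G_\ell$ uses no martingale structure and no property of $Z_a^{(\ell)}$ other than boundedness. It therefore applies to any bounded cross-fitted pseudo outcome of the form \eqref{eq:pseudo}.

\appendix
\section{Proofs}\label{sec:proof}
We quote three deterministic facts about function classes and prove everything else. The original proof also relies on covering, dimension and approximation bounds of this kind.

\smallskip
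\noindent(F1) A class of $[-M,M]$-valued functions of pseudo-dimension at most $v$ contains, for any empirical measure and any $0<\epsilon\le M$, an $L_1$ $\epsilon$-net of size at most $e(v+1)(4eM/\epsilon)^v$ \citep{haussler1995}.

\smallskip
\noindent(F2) The functions computed by a ReLU architecture with $W$ parameters and $L$ layers have pseudo-dimension $O(WL\log W)$ \citep{bartlett2019}.

\smallskip
\noindent(F3) For $0<\epsilon<1/2$, some ReLU network with $O(\log\epsilon^{-1})$ layers and parameters computes $xy$ within $\epsilon$ on $[-2,2]^2$ \citep[Proposition 3]{yarotsky2017}.

\subsection{Proof of Theorem \ref{thm:bias}}
The margin condition enters only through the following lemma.

\begin{lemma}\label{lem:margin}
Let $\pi$ be greedy for $Q^{\opt}+D$, where $D$ is bounded. Put $\bar D(s)=\max_a|D(a,s)|$ and $g(s)=V^{\opt}(s)-Q^{\opt}(\pi(s),s)$. Then $0\le g\le2\bar D$ and $\E g(S)\preceq\|\bar D\|^{\alpha_0}$.
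\end{lemma}

\begin{proof}
The first claim holds because $\pi$ is greedy. Since $S$ has a bounded density, (A1) gives $\Pr\{0<g(S)\le\varepsilon\}\preceq\varepsilon^\alpha$ for small $\varepsilon$, and hence for all $\varepsilon>0$. Thus
\[
\E g(S)\le\varepsilon\Pr\{0<g(S)\le\varepsilon\}+\|g\|^2/\varepsilon\preceq\varepsilon^{1+\alpha}+\|\bar D\|^2/\varepsilon.
\]
Take $\varepsilon=\|\bar D\|^{2/(2+\alpha)}$, the case $\|\bar D\|=0$ being trivial.
\end{proof}

Fix the nuisance estimators and drop $\ell$. Apply the lemma with $D=\widehat Q-Q^{\opt}$ and $\pi=\widehat\pi$. Write $\mathcal P=\mathcal P_{\widehat\pi}$, $\omega=\omega^{\widehat\pi}$ and $\bar\delta(a,s)=\E\{\delta(O)|A=a,S=s\}$. We have $\bar\delta=r+\gamma\mathcal P\widehat Q-\widehat Q$, while \eqref{eq:bellman} reads $Q^{\opt}=r+\gamma\mathcal P(Q^{\opt}+g)$. Therefore
\[
D+\bar\delta=\gamma\mathcal P(D-g)=\gamma\mathcal P(D+\bar\delta)-\gamma\mathcal P(\bar\delta+g),
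\]
and iteration gives $D+\bar\delta=-\sum_{t\ge1}\gamma^t\mathcal P^t(\bar\delta+g)$. By the definition of $\mu_a$ and \eqref{eq:ratio},
\begin{equation}\label{eq:bias}
\begin{split}
\mu_a(s)-Q^{\opt}(a,s)&=(D+\bar\delta)(a,s)+\frac\gamma{1-\gamma}\E(\widehat\omega\bar\delta)\\
&=\frac\gamma{1-\gamma}\E\{(\widehat\omega-\omega)(\bar\delta+g)-\widehat\omega g\}.
\end{split}
\end{equation}
Inside the expectations, the ratios are evaluated at $(A,S|a,s)$, $\bar\delta$ at $(A,S)$ and $g$ at $S$.

By \eqref{eq:bellman}, $|\bar\delta(A,S)|\le\bar D(S)+\E\{\bar D(S^+)|A,S\}$, so $\|\bar\delta\|\le2\|\bar D\|$ by stationarity. Apply the Cauchy--Schwarz inequality to the first term in the last line of \eqref{eq:bias}, and the boundedness of $\widehat\omega$ to the second. With Lemma \ref{lem:margin} and \eqref{eq:pos}, this gives
\[
\|\mu_a-Q^{\opt}(a,\cdot)\|\preceq\|\widehat\omega-\omega\|\,\|D\|+\|D\|^{\alpha_0}.
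\]
On $\mathcal E$, the right-hand side is $O(n^{-\kappa})$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
There are four steps. Step 1 bounds the error by a supremum. Step 2 controls this supremum for independent pairs, and Step 3 reduces the actual data to that case. Step 4 chooses the network.

Fix $a\ne a_0$. In Steps 1--3, $\mathcal T_a$ is any class of continuous functions bounded by $M$ with pseudo-dimension at most $v$, where $v\ge1$, and $f^*$ is any fixed member. Suprema run over $h\in\mathcal T_a-f^*$. They are measurable because this set is separable in the uniform norm.

\subsubsection{Step 1. The basic inequality}
For a pair $U=(O,O')$, define
\begin{align*}
\xi^{(\ell)}(U)&=Z_a^{(\ell)}(U)-Z_{a_0}^{(\ell)}(U)-f^*(S),\\
\Delta_h^{(\ell)}(U)&=h^2(S)-2\xi^{(\ell)}(U)h(S),\\
\psi_h^{(\ell)}(U)&=\int\Delta_h^{(\ell)}\,d(P\otimes P)-\Delta_h^{(\ell)}(U)-\tfrac12\|h\|^2,
\end{align*}
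and
\begin{equation}\label{eq:G}
G_\ell=\sup_h\sum_{j\in\mathcal J_\ell}\frac1{|\mathcal M_j|}\sum_{k\in\mathcal M_j}\psi_h^{(\ell)}(O_j,O_k).
\end{equation}
Taking $h=0$ shows that $G_\ell\ge0$. Put $\zeta_\ell=\mu_a^{(\ell)}-\mu_{a_0}^{(\ell)}-f^*$. The integral above is at least $\|h\|^2-2\|\zeta_\ell\|\|h\|$, so
\[
\psi_h^{(\ell)}(U)\ge\tfrac14\|h\|^2-4\|\zeta_\ell\|^2-\Delta_h^{(\ell)}(U).
\]
By \eqref{eq:pseudo}, the average of $\Delta_h^{(\ell)}(O_j,O_k)$ over $k\in\mathcal M_j$ equals
\[
\{\widetilde\tau_{j,a}-(f^*+h)(S_j)\}^2-\{\widetilde\tau_{j,a}-f^*(S_j)\}^2.
\]
At $h=\widehat\tau_a-f^*$, these differences sum to at most $1$ over all $n$ indices. Hence
\begin{equation}\label{eq:oracle}
\|\widehat\tau_a-f^*\|^2\le16\max_\ell\|\zeta_\ell\|^2+\frac4n\Big(1+\sum_\ell G_\ell\Big).
\end{equation}
The next two steps show that
\begin{equation}\label{eq:EG}
\E G_\ell\preceq v\log^3n.
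\end{equation}
In them we fix $\ell$, drop it from the notation, and condition on $\widehat Q^{(\ell)}$ and $\widehat\omega^{(\ell)}$. These are independent of fold $\ell$, so $\xi$ becomes a fixed bounded function and the law of the fold is unchanged.

\subsubsection{Step 2. Independent pairs}
Let $U_1,\dots,U_{n_0}$ be independent with law $P\otimes P$, where $n_0\le n$. We claim that
\begin{equation}\label{eq:iid}
\E\sup_h\sum_{i\le n_0}\psi_h(U_i)\preceq v\log n.
\end{equation}
Put $\phi_h(U)=\Delta_h(U)-h^2(S)/4$, so that $|\phi_h(U)|\le B|h(S)|$ for a constant $B$. Let $(U_i^*)$ be an independent copy of the sample, and let $S_i$ and $S_i^*$ be the first coordinates of $U_i$ and $U_i^*$. Then
\[
\psi_h(U_i)=\E\big[\phi_h(U_i^*)-\phi_h(U_i)-\tfrac14\{h^2(S_i^*)+h^2(S_i)\}\,\big|\,U_1,\dots,U_{n_0}\big].
\]
Swapping $U_i$ and $U_i^*$ changes the sign of the difference and preserves the quadratic term. By Jensen's inequality, the left-hand side of \eqref{eq:iid} is thus at most $2\E\sup_hX_h$, where
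\[
X_h=\sum_{i\le n_0}\{\sigma_i\phi_h(U_i)-h^2(S_i)/4\}
\]
and the $\sigma_i$ are independent uniform signs.

Condition on the $U_i$. The $i$th summand is Lipschitz in $h(S_i)$ with a bounded constant. By (F1) with $\epsilon=1/n$, the supremum is within $O(1)$ of a maximum over $\mathcal N$ functions that do not depend on the signs, where $\log\mathcal N\preceq v\log n$. For $\lambda=1/(2B^2)$, the inequality $\cosh x\le e^{x^2/2}$ gives
\[
\E_\sigma e^{\lambda X_h}\le\exp\Big\{\Big(\frac{\lambda^2B^2}2-\frac\lambda4\Big)\sum_ih^2(S_i)\Big\}=1.
\]
The expected maximum is therefore at most $\lambda^{-1}\log\mathcal N$, which proves \eqref{eq:iid}.

\subsubsection{Step 3. Colouring}
For $j=(i,t)$ and $k=(i',t')$, let $\beta_{jk}=\mathbb I(i=i')\,\beta(|t-t'|-1)$, with $\beta(-1)=\beta(0)=1$. For any indices $j_1,\dots,j_u$, the total variation distance satisfies
\begin{equation}\label{eq:tv}
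d_{\mathrm{TV}}\{\mathrm{law}(O_{j_1},\dots,O_{j_u}),P^{\otimes u}\}\le\sum_{x<y}\beta_{j_xj_y}.
\end{equation}
Indeed, order the indices lexicographically. By the definition of $\beta$-mixing and the independence of the trajectories, replacing the last transition by an independent copy changes the joint law by at most $\beta_{j_{u-1}j_u}$. Induction gives \eqref{eq:tv}.

Now draw one partner $k(j)$ uniformly from each $\mathcal M_j$, independently, and put $U_j=(O_j,O_{k(j)})$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E G\le\E\sup_h\sum_{j\in\mathcal J}\psi_h(U_j).
\end{equation}
Whatever the minibatch sizes, the $k(j)$ are uniform on $\mathcal J\setminus\{j\}$ and independent of one another and of the data. Let $d_{\max}$ be the largest number of times that one index is drawn. Each count is binomial with parameters $m-1$ and $1/(m-1)$. Hence $\E2^{d_{\max}}\le m\{1+1/(m-1)\}^{m-1}\le em$, and $\E d_{\max}\preceq\log n$.

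By (A4), there is a positive integer $w\preceq\log n$ with $\beta(w)\le n^{-3}$. Call two indices \emph{near} if they lie in the same trajectory at most $w$ steps apart. On average at most $2wm/(m-1)\le4w$ of the pairs $(j,k(j))$ have their two members near. Since $\psi_h$ is bounded, discarding these pairs changes the right-hand side of \eqref{eq:jensen} by $O(w)$.

Join two of the remaining pairs if a member of one is near a member of the other. At most $4w+2$ indices are near a member of a given pair, and each index lies in at most $d_{\max}+1$ pairs. Every pair thus has fewer than $(4w+2)(d_{\max}+1)$ neighbours. Greedy colouring with that many colours gives joined pairs different colours.

Condition on the partners, which determine the colouring. Within a colour class, no two indices are near. By \eqref{eq:tv}, the joint law of its pairs is within $n^2\beta(w)\le1/n$ of that of independent draws from $P\otimes P$. The supremum of the sum over the class is bounded by $O(n)$, so its expectation is $O(v\log n)+O(1)$ by \eqref{eq:iid}. Summing over the colours,
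\[
\E G\preceq w+w\,\E(d_{\max}+1)\,v\log n\preceq v\log^3n.
\]
This proves \eqref{eq:EG}.

\subsubsection{Step 4. The network}
We recall Yarotsky's construction, since $p^*$ need not be an integer. Let $K=\lceil n^{C/d}\rceil$. For $z\in\{0,1/K,\dots,1\}^d$, put $\chi_z(s)=\prod_{l=1}^d(1-K|s_l-z_l|)_+$. These functions sum to one on $\mathbb S$, and $\chi_z$ vanishes when $\|s-z\|_\infty\ge1/K$. Let $\{B_u\}$ be the $O(K^d)$ products of some $\chi_z$ with a monomial of degree less than $p^*$. Weighting the Taylor polynomial of $\tau_a^{\opt}$ at $z$ by $\chi_z$ and summing over $z$, we obtain from (A2) coefficients $\theta_u^*$, bounded by a constant $M_0$, with
\[
\Big\|\sum_u\theta_u^*B_u-\tau_a^{\opt}\Big\|_\infty\preceq K^{-p^*}.
\]
Each $B_u$ is a product of boundedly many $[0,1]$-valued factors, each computed exactly by $O(1)$ ReLU units. By (F3), it is uniformly within $n^{-2}$ of a network $\widetilde B_u$ with $O(\log n)$ layers and parameters. Then $f^*=\sum_u\theta_u^*\widetilde B_u$ satisfies
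\[
\|f^*-\tau_a^{\opt}\|_\infty\preceq n^{-Cp^*/d}+n^{-1}.
\]
After adding redundant units if necessary, its architecture has $L_a\asymp\log n$ and $W_a\asymp n^C\log n$. The architecture depends only on $n$, $C$, $d$ and $p^*$.

Let $\mathcal T_a$ be the DNN class of this architecture. It contains $f^*$ for large $n$, and $v\preceq n^C\log^3n$ by (F2). Theorem \ref{thm:bias}, \eqref{eq:oracle} and \eqref{eq:EG} now give
\begin{equation}\label{eq:final}
\|\widehat\tau_a-\tau_a^{\opt}\|^2\preceq n^{-2\kappa}+n^{-2Cp^*/d}+\frac{1+\sum_\ell G_\ell}n\quad\text{on }\mathcal E,
\end{equation}
where $\E G_\ell\preceq n^C\log^6n$. Since $c_1<1-C$, Markov's inequality shows that the last term is at most $n^{-c_1}$ with probability tending to one. This proves the rate.

Finally, $2\kappa$, $2Cp^*/d$ and $1-C$ all exceed $2p/(2p+d)$, and $\min(2Cp^*/d,1-C)\le2p^*/(2p^*+d)$. So $c_1$ can be chosen in the stated range. \qed

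\subsection{Proof of Theorem \ref{thm:value}}
The policy $\widehat\pi^\tau$ is greedy for $Q^{\opt}+D$ with $D(a,s)=\widehat\tau_a(s)-\tau_a^{\opt}(s)$. Let $g$ be as in Lemma \ref{lem:margin}, and hold the data fixed. Telescoping \eqref{eq:bellman} along a new trajectory that starts from $\nu_0$ and follows $\widehat\pi^\tau$ gives the identity of \citet{kakade2002},
\[
\mathcal V(\pi^{\opt})-\mathcal V(\widehat\pi^\tau)=\sum_{t\ge0}\gamma^t\E^{\widehat\pi^\tau}g(S_t).
\]
Each $S_t$ has density at most $\max(\sup\nu_0,\sup q)$. By (A5) and Lemma \ref{lem:margin},
\[
\mathcal V(\pi^{\opt})-\mathcal V(\widehat\pi^\tau)\preceq\E g(S)\preceq\Big(\sum_a\|\widehat\tau_a-\tau_a^{\opt}\|^2\Big)^{\alpha_0/2}.
\]
The first claim follows from Theorem \ref{thm:main}. For \eqref{eq:value}, use \eqref{eq:final} and Jensen's inequality on $\mathcal E$, noting that $\alpha_0/2<1$, and use the boundedness of the regret on $\mathcal E^c$. \qed

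\subsection{Proof of Proposition \ref{prop:end}}
In Step 4, take $\mathcal T_a=\{\sum_u\theta_u\widetilde B_u:\max_u|\theta_u|\le M_0\}$, which is uniformly bounded and contains $f^*$. Inequalities \eqref{eq:jensen} and \eqref{eq:final} still hold. In view of the preceding proof, it suffices to show $\E G\preceq K^d$. Replacing $\widetilde B_u$ by $B_u$ in $h$ changes $h$ uniformly by $O(1/n)$, and the sum in \eqref{eq:jensen} by $O(1)$. After this replacement, $h$ and $h^2$ are polynomials of bounded degree on each of the $K^d$ grid cubes.

Let the vector $\Phi$ list a Lebesgue-orthonormal basis of such piecewise polynomials, obtained by rescaling one basis to each cube. Then $|\Phi(s)|^2\preceq K^d$, where $|\cdot|$ is the Euclidean norm. With $F(U)=(\Phi(S),\xi(U)\Phi(S))$, we can write $\Delta_h=c_h^\top F$. Here $|c_h|\preceq\|h\|$ by Parseval's identity, (A5) and the boundedness of $h$. Put $\bar F=F-\int F\,d(P\otimes P)$ and $Y=\sum_j\bar F(U_j)$. Then
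\[
\sum_j\psi_h(U_j)=-c_h^\top Y-\frac m2\|h\|^2\preceq\frac{|Y|^2}m.
\]

For $j\ne j'$, apply \eqref{eq:tv} to $j,k(j),j',k(j')$, given the partners. Five of the six terms involve a partner that is independent of the other index and takes each value with probability at most $1/(m-1)$. Since $\max_j\sum_k\beta_{jk}\preceq1$, each of these five has mean $O(1/m)$. Hence
\[
\E\{\bar F(U_j)^\top\bar F(U_{j'})\}\preceq K^d(\beta_{jj'}+1/m).
\]
This also holds for $j=j'$, because $\beta_{jj}=1$. Summing over $j$ and $j'$ gives $\E|Y|^2\preceq mK^d$, as required. \qed

\end{document}
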